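# Bounding and Attaining the Breakdown Point of Efficient Minimum Norm Estimators of a Multivariate Location Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The signed rank estimator of Hössjer and Croux minimizes a norm of the residuals. When it has efficiency 1 at the spherical gaussian distribution in $\mathbb R^p$, its breakdown point is about $1/2-1/(2\sqrt{\pi p})$. We determine how far this can be improved by minimizing any norm that is invariant under permutations and sign changes of the residual vectors. In this class, the supremum of the asymptotic breakdown points at efficiency 1 is below $1/2$ for every $p$, and as $p\to\infty$ it equals
$$\frac12-\frac{2+o(1)}{\pi^2p^3}\exp\Big(-\frac{\pi p^2}{4}\Big).$$
At breakdown point $1/2$, the smallest loss of efficiency in the class is $\exp(-(\pi/4+o(1))p^2)$, against about $1/(2p)$ for the spatial median. The gain comes from the directions of the residuals: an efficient norm of their lengths alone improves on the signed rank breakdown point by at most $O(1/p)$. We also give explicit improvements in low dimensions.

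**Key words and phrases.** Asymptotic efficiency, breakdown point, convex dispersion, exact fit, signed ranks, spatial median, symmetric norms.

## 1 Introduction

Many estimators of location are defined by making a norm of the residuals as small as possible. Such an estimator needs no auxiliary scale, and its criterion is convex. Call $r=(r_1,\ldots,r_n)\in(\mathbb R^p)^n$ an *array*, and write $r-\mu$ for $(r_1-\mu,\ldots,r_n-\mu)$. Given a sample $X$ and a norm $N_n$ on arrays, we consider
$$\hat\mu_n(X)\in\arg\min_\mu N_n(X-\mu).\tag{1.1}$$
The breakdown point $\varepsilon_n^*(\hat\mu_n;X)$ is the smallest fraction of the observations whose replacement can make $\hat\mu_n$ unbounded (Donoho and Huber, 1983). We put $\varepsilon^*=\liminf_n\inf_X\varepsilon_n^*(\hat\mu_n;X)$.

Hössjer and Croux (1995) studied the norm
$$D_n(r)=\sum_{i=1}^n a_n(R_i)\|r_i\|,\qquad a_n(i)=h\Big(\frac i{n+1}\Big),\tag{1.2}$$
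where $R_i$ is the rank of the Euclidean length $\|r_i\|$. Let $Z$ be standard gaussian in $\mathbb R^p$, let $G$ be the distribution function of $\|Z\|$, and put $h_G=G^{-1}$. Suppose $h$ is positive, continuous, non-decreasing and square integrable on $(0,1)$. By their Theorem 2.3 and Corollary 3.2, the estimator is asymptotically normal for gaussian data, and its efficiency $e(h)$ and asymptotic breakdown point $\varepsilon^*(h)$ are given by
$$e(h)=\frac{(\int_0^1hh_G)^2}{p\int_0^1h^2},\qquad \int_0^{1-\varepsilon^*(h)}h=\int_{1-\varepsilon^*(h)}^1h.\tag{1.3}$$
The optimal scores $h_G$ have efficiency 1 and miss breakdown point $1/2$ by about $1/(2\sqrt{\pi p})$. Constant scores give the spatial median, which has breakdown point $1/2$ and misses efficiency 1 by about $1/(2p)$.

We ask how much of these two losses is unavoidable. We allow every norm that is invariant under permutations and under sign changes $r_i\mapsto-r_i$ of individual residuals. Sign invariance is the basic feature of signed rank methods. It makes each entry of the gradient change sign with its observation, so that the gradient test is conditionally distribution free under central symmetry. Besides (1.2), the class contains the mean, the coordinatewise signed rank estimators and the spatial Hodges–Lehmann estimator (Chaudhuri, 1992), which minimizes $\sum_{i,j}(\|r_i+r_j\|+\|r_i-r_j\|)$.

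We show that neither loss can be removed, but that each can be reduced to roughly $\exp(-\pi p^2/4)$. The constant arises as follows. If the gradient of an efficient norm is close to the gaussian sample itself, then the norm of that sample is about $E\|Z\|^2=p$. Resisting almost 50% outliers forces the dual unit ball to contain arrays whose entries are $\pm z$ for one long vector $z$. The norm of the sample is then at least about $\|z\|\sqrt{2/\pi}$. Hence $\|z\|\le p\sqrt{\pi/2}$, and the loss is governed by the normal tail beyond this point. The larger part of the work is to prove that, asymptotically, there is no other obstruction.

The view of rank estimates as minimizers of a convex dispersion goes back to Jaeckel (1972) and McKean and Schrader (1980). The efficiency and breakdown point of the spatial median are due to Brown (1983) and Lopuhaä and Rousseeuw (1991), and Comăneci and Plastria (2023) treat breakdown for sums of gauge distances. Outside the class (1.1), high efficiency and high breakdown point can be combined by using a preliminary robust estimate; see Lopuhaä (1992), Gervini and Yohai (2002) and Dalalyan and Minasyan (2022). Our question is what a single norm can do, in the spirit of the bound of Hössjer (1992) for S-estimators. We borrow two ideas. One is the link between breakdown and exact fit (Rousseeuw and Leroy, 1987). The other is that of matching the residuals with a reference array spread over all directions, as is done for optimal transport ranks (Hallin et al., 2021).

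Section 2 contains the upper bounds. The norms that attain them are constructed in Section 3, and low dimensions are treated in Section 4. The proofs are collected in the Appendix.

## 2 Upper bounds for breakdown point and efficiency

Throughout, $n\to\infty$ first, with $p$ fixed. We use the following conditions.

(i) $N_n$ is a norm on $(\mathbb R^p)^n$ that is invariant under permutations and sign changes of the $n$ entries.

(ii) $\hat\mu_n$ is measurable and location equivariant, and satisfies (1.1).

(iii) If the $X_i$ are i.i.d. copies of $Z$, then $\sqrt n\,\hat\mu_n\xrightarrow{d}Z/\sqrt e$ for some $e>0$, called the efficiency.

No smoothness is assumed, and the norms for different $n$ need not be related.

Homogeneity of the criterion is not an essential restriction. Let $C_n$ be a finite convex function with bounded level sets and the invariances in (i). A location and scale equivariant minimizer of $C_n(X-\mu)$ also minimizes the norm with unit ball $\{C_n\le C_n(0)+1\}$. To see this, rescale a non-constant sample until the minimum of $C_n$ equals $C_n(0)+1$.

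Let $\varphi$ be the standard normal density and $\bar\Phi$ its upper tail, and put
$$c=\sqrt{2/\pi},\qquad b_p=\frac pc,\qquad \gamma(b)=\frac{\varphi(b)}b-\bar\Phi(b)=\int_b^\infty\frac{\varphi(u)}{u^2}\,du.\tag{2.1}$$
Note that $E(|v^TZ|-b)_+=2b\gamma(b)$ for unit vectors $v$.

**Theorem 2.1** *Suppose (i)–(iii) hold, with $p\ge1$.*

*(a) If $e=1$, then $\varepsilon^*\le 1/2-\gamma(b_p)$.*

*(b) If $\varepsilon^*=1/2$, then $1-e\ge c_0\,p^{-8}\exp(-\pi p^2/4)$, where $c_0>0$ is an absolute constant.*

A much stronger bound holds for norms that, like (1.2), ignore the directions of the residuals.

**Theorem 2.2** *Suppose (i)–(iii) hold with $e=1$, and that $N_n(r)$ depends only on $\|r_1\|,\ldots,\|r_n\|$. Then $\varepsilon^*\le\varepsilon^*(h_G)+C/p$ for an absolute constant $C$. Moreover, $1/2-\varepsilon^*(h_G)\sim1/(2\sqrt{\pi p})$ as $p\to\infty$.*

Thus the estimator of Hössjer and Croux is optimal to first order among such norms.

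## 3 Norms attaining the bounds

For arrays $g$ and $r$ put
$$\langle g,r\rangle=\frac1n\sum_i g_i^Tr_i,\qquad |r|=\langle r,r\rangle^{1/2},\qquad |r|_1=\frac1n\sum_i\|r_i\|.$$
An array $r$ is called *$\zeta$-close* to a random vector if the empirical distribution of the $2n$ points $\pm r_i$ is within $L_2$-Wasserstein distance $\zeta$ of the law of that vector.

Choose $B\in(0,\infty]$ and use the scores generated by $h=\min(h_G,B)$. Let $\psi$ be the projection onto the ball $\{\|x\|\le B\}$, and put $Y=\psi(Z)$. Let $\mathcal G_n$ be the set of arrays that are $\zeta$-close to $Y$ and whose lengths are $a_n(1),\ldots,a_n(n)$ in some order. This set is non-empty for large $n$, and only such $n$ are considered. By the rearrangement inequality,
$$D_n^0(r):=\sup_{g\in\mathcal G_n}\langle g,r\rangle\le D_n(r)/n.\tag{3.1}$$

Fix an integer $m=m_n<n/2$, the number of outliers to be resisted, and put $\ell=n-m$. A *move* is a linear map on arrays of the following kind:

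1. Change the signs of a chosen set of entries.
2. Compute the mean $x$ of the entries in a chosen set $E$ of $\ell$ indices.
3. Put the entries in $E$ equal to zero, and add $x$ to each of the others.

Let $\mathcal M$ be the set of compositions of one or more moves. For $\eta>0$ define
$$N_n(r)=\max\Big\{D_n^0(r),\ \sup_{M\in\mathcal M}D_n^0(Mr)+\eta|r|_1\Big\}.\tag{3.2}$$
Let $\hat\mu_n$ be the minimizer of $N_n(X-\mu)$ that is closest to the sample mean $\bar X$.

**Proposition 3.1** *Let $p\ge2$. Suppose there are $\zeta>0$ and $\lambda<E(Y^TZ)$ such that, for all large $n$,*
$$\langle g,Mr\rangle\le\lambda\quad\text{whenever } g\in\mathcal G_n,\ M\in\mathcal M\text{ and } r\text{ is }\zeta\text{-close to }Z.\tag{3.3}$$
*Choose $\eta>0$ with $\lambda+\eta\sqrt p<E(Y^TZ)$. Then (i) and (ii) hold, $\hat\mu_n$ is orthogonally and scale equivariant, and $\varepsilon_n^*(\hat\mu_n;X)\ge(m+1)/n$ for every $X$. For spherical gaussian data, $\hat\mu_n$ equals the signed rank estimator with score function $h$ with probability tending to 1. In particular, (iii) holds with $e=e(h)$.*

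The difficulty in (3.3) is that the number of moves is unrestricted.

**Theorem 3.2** *Let $p$ be sufficiently large and put $b=b_p-p^2\exp(-2\sqrt p)$. The hypothesis of Proposition 3.1 holds in each of the following cases.*

*(a) $B=\infty$ and $m=\lfloor\varepsilon n\rfloor$, where $0<\varepsilon<1/2-\gamma(b)$. The estimator then has $e=1$ and $\varepsilon^*\ge\varepsilon$.*

*(b) $B=b$ and $m=\lfloor(n-1)/2\rfloor$. The estimator then has breakdown point $\lfloor(n+1)/2\rfloor/n$, and $1-e\le\exp(-(b-\sqrt p)^2/2)$.*

The breakdown point in (b) is the largest possible for a location equivariant estimator (Lopuhaä and Rousseeuw, 1991).

**Corollary 3.3** *Among the estimators satisfying (i)–(iii), let $\beta_p$ be the supremum of $\varepsilon^*$ subject to $e=1$, and $e_p$ the supremum of $e$ subject to $\varepsilon^*=1/2$. As $p\to\infty$,*
$$\frac12-\beta_p=\gamma(b_p)\big\{1+O(\exp(-\sqrt p))\big\}\sim\frac{2}{\pi^2p^3}\exp\Big(-\frac{\pi p^2}4\Big),\qquad \log(1-e_p)\sim-\frac{\pi p^2}4 .$$

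The norm (3.2) serves to show that the bounds are sharp. We give no algorithm for evaluating it, and we make no claim about its efficiency away from the spherical gaussian model.

## 4 Breakdown points in low dimensions

Theorem 3.2 needs a large $p$. A cruder verification of (3.3) gives an improvement already in the plane. Let $Q_k$ be the quantile function of the $\chi^2$-distribution with $k$ degrees of freedom.

**Proposition 4.1** *Let $p\ge2$, $b>0$ and $0<\varepsilon<1/2-\gamma(b)$. Suppose that*
$$\frac1{p^2}\Big\{b^2+\int_{1-\varepsilon}^1(Q_p(u)-b^2)_+\,du\Big\}\Big\{1+\int_{1-\varepsilon}^1Q_{p-1}(u)\,du\Big\}<1.\tag{4.1}$$
*Then the hypothesis of Proposition 3.1 holds with $B=\infty$ and $m=\lfloor\varepsilon n\rfloor$. Hence $\beta_p\ge\varepsilon$.*

The integrals can be evaluated from $\int_{u}^1Q_k=kP(\chi^2_{k+2}>Q_k(u))$. Table 1 lists pairs $(b,\varepsilon)$ that satisfy the conditions. The first row of breakdown points is from Table 2 of Hössjer and Croux (1995).

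Table 1: Breakdown points attainable with gaussian efficiency 1

| $p$ | 2 | 3 | 4 | 5 | 6 | 8 | 10 |
|---|---|---|---|---|---|---|---|
| Optimal scores, $\varepsilon^*(h_G)$ | 0.306 | 0.340 | 0.360 | 0.375 | 0.386 | 0.400 | 0.411 |
| Norm (3.2), $\varepsilon$ | 0.409 | 0.473 | 0.492 | 0.497 | 0.499 | 0.4999 | 0.49998 |
| $b$ | 0.97 | 1.4 | 1.8 | 2.2 | 2.5 | 3.1 | 3.6 |
| Left side of (4.1) | 0.99 | 0.99 | 0.98 | 0.99 | 0.98 | 0.98 | 0.98 |

## A Appendix

We use three standard facts about the Wasserstein distance.

- A sample of $n$ copies of $Z$ is $o_p(1)$-close to $Z$.
- If $r$ is $o(1)$-close to $Z$, then $\max_i\|r_i\|=o(\sqrt n)$.
- Suppose $F$ is even and $|F(x)-F(x')|\le C(1+\|x\|+\|x'\|)\|x-x'\|$. If $r$ is $\zeta$-close to $Z$, with $\zeta\le1$, then $n^{-1}\sum F(r_i)=EF(Z)+O(\zeta)$, with a constant depending only on $C$ and $p$. The same holds with $Y$ in place of $Z$.

Let $K_n=\{g:\langle g,r\rangle\le N_n(r)\text{ for all }r\}$ be the dual unit ball. Under (i) it is closed, convex and invariant under permutations and sign changes. The first lemma shows that a nearly efficient norm has a nearly linear gradient.

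**Lemma A.1** *Suppose (i) and (ii) hold, that $0<\omega\le1/80$, and that for standard gaussian data*
$$\limsup_nP(\sqrt n\,\|\hat\mu_n-\bar X\|>\omega)<P(\|Z\|<\omega)/10.\tag{A.1}$$
*Then, along a subsequence and after multiplying each $N_n$ by a constant, there are arrays $y$ and $g\in K_n$ and a fixed matrix $\Lambda$ with the following properties. The array $y$ is $o(1)$-close to $Z$, and*
$$N_n(y)=\langle g,y\rangle\to\operatorname{tr}\Lambda,\qquad |g-\Lambda y|\to\nu\le40\,\omega,\qquad\operatorname{tr}\Lambda^T\Lambda=1-\nu^2 .$$

**Proof.** Let $s_1,\ldots,s_n$ be independent random signs. For an array $y$ put $sy=(s_iy_i)$ and $W_n=n^{-1/2}\sum s_iy_i$. Since $sX$ has the same law as $X$, Fubini's theorem gives non-random arrays $y$ that are $o(1)$-close to $Z$ and satisfy
$$P(\|\sqrt n\,\hat\mu_n(sy)-W_n\|>\omega)\le P(\|Z\|<\omega)/10.\tag{A.2}$$

Choose $g\in K_n$ with $\langle g,y\rangle=N_n(y)$, and scale $N_n$ so that $|g|=1$. Put $T_n=n^{-1/2}\sum s_ig_i$. Since $sg\in K_n$, we have $N_n(sy-\mu)\ge N_n(sy)-\mu^TT_n/\sqrt n$ for all $\mu$. Therefore
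$$\hat\mu_n(sy)^TT_n\ge0.\tag{A.3}$$

By least squares, write $g_i=\Lambda_ny_i+u_i$ with $\sum u_iy_i^T=0$. Then $|\Lambda_ny|^2+|u|^2=1$ and $T_n=\Lambda_nW_n+V_n$, where $V_n=n^{-1/2}\sum s_iu_i$. Also $E\|V_n\|^2=|u|^2$ and $E\|V_n\|^4\le3|u|^4$. Pass to a subsequence along which $\Lambda_n\to\Lambda$, $|u|\to\nu$ and $(W_n,V_n)\xrightarrow{d}(W,V)$. Then $E\|V\|^2=\nu^2$ and $E\|V\|^4\le3\nu^4$. Since $n^{-1}\sum y_iy_i^T\to I_p$, only the bound on $\nu$ remains to be proved.

We first show that $W$ is standard gaussian and independent of $V$. The characteristic function of $(W_n,V_n)$ at $(v,v')$ is $\prod\cos(a_i+d_i)$, with $a_i=v^Ty_i/\sqrt n$ and $d_i=v'^Tu_i/\sqrt n$. Here
$$\sum a_i^2\to\|v\|^2,\qquad\sum a_id_i=0,\qquad\sum d_i^2\le\|v'\|^2,$$
and $\max|a_i|\le\xi_n$ for some positive $\xi_n\to0$. There are $O(\xi_n^{-1/2})$ indices with $|d_i|>\xi_n^{1/4}$. Replacing $a_i$ by 0 at these indices changes the product and the sums by $o(1)$. At the other indices,
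$$\log\cos(a_i+d_i)-\log\cos d_i=-a_i^2/2-a_id_i+O(a_i^4+d_i^4),$$
and the remainders sum to $o(1)$. Hence $\prod\cos(a_i+d_i)=\exp(-\|v\|^2/2)\prod\cos d_i+o(1)$, as required.

Put $T=\Lambda W+V$. By (A.2), (A.3) and the portmanteau theorem,
$$P(W^TT+\omega\|T\|<0)\le P(\|Z\|<\omega)/10.$$
Suppose that $\|V\|\ge20\omega$ and that $W$ is at distance less than $\omega$ from $-3\omega V/\|V\|$. Then $\|W\|<4\omega$ and $W^TV<-2\omega\|V\|$. The operator norm of $\Lambda$ is at most 1, so
$$W^TT+\omega\|T\|<20\omega^2-\omega\|V\|\le0.$$
A ball of radius $\omega$ whose centre has length at most 1 has gaussian measure at least $\exp(-1/2)P(\|Z\|<\omega)$. By independence, $P(\|V\|\ge20\omega)\le\exp(1/2)/10<3/16$. The Paley–Zygmund inequality gives $P(\|V\|\ge\nu/2)\ge3/16$. Hence $\nu\le40\omega$. $\square$

**Lemma A.2** *Suppose (i) and (ii) hold, $m<n/2$, and $\varepsilon_n^*(\hat\mu_n;X)>m/n$ for some $X$. Let $g\in K_n$, and let $S$ be a set of $m$ indices. Then the array that equals $g$ on $S$ and $\ell^{-1}\sum_{j\in S}g_j$ outside $S$ belongs to $K_n$.*

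**Proof.** Let $o$ be an array that vanishes outside $S$, and let $x\in\mathbb R^p$. For $a>0$,
$$N_n\big(X+ao-\hat\mu_n(X+ao)\big)\le N_n(X+ao+ax).$$
The estimate stays bounded as $a\to\infty$, so division by $a$ gives $N_n(o)\le N_n(o+x)$.

Given $r$, let $x$ be its mean outside $S$, and put $o_i=r_i-x$ on $S$. Then $o+x$ is an average of permutations of $r$. Hence
$$N_n(r)\ge N_n(o+x)\ge N_n(o)\ge\langle g,o\rangle=\langle g',r\rangle,$$
where $g'$ equals $g$ on $S$ and $-\ell^{-1}\sum_Sg_j$ outside $S$. Thus $g'\in K_n$, and a change of signs completes the proof. $\square$

**Proof of Theorem 2.1.** Assume (A.1), and let $1/4\le\varepsilon<\min(\varepsilon^*,1/2)$. We will prove that
$$\gamma(b_p)\le\frac12-\varepsilon+20\,\omega\,\{2\bar\Phi(b_p)\}^{1/2}.\tag{A.4}$$

Put $m=\lfloor\varepsilon n\rfloor$, and take $y,g,\Lambda$ from Lemma A.1. Let $\sigma$ be the operator norm of $\Lambda$, and let $v$ be a unit vector with $\|\Lambda^Tv\|=\sigma$. Then $\operatorname{tr}\Lambda\le p\sigma$. Also $p\sigma^2\ge3/4$, so that $\sigma b_p\ge1$.

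Let $A=\{i:|v^T\Lambda y_i|>\sigma b_p\}$ and $k=|A|$. We have $k/n\to2\bar\Phi(b_p)<1/4$, so $k\le m$ eventually. Let $\tilde g_i=\pm g_i$, with signs chosen to make $v^T\tilde g_i\ge0$, and put $a=\sum_A\tilde g_i$. By the Cauchy–Schwarz inequality,
$$\liminf\|a\|/n\ge2\sigma\varphi(b_p)-\nu\{2\bar\Phi(b_p)\}^{1/2}.$$

Apply Lemma A.2 repeatedly, starting from $\tilde g$ and any $S\supset A$. At each later step let $S$ consist of $A$ and $m-k$ of the entries just overwritten. The successive values written satisfy $z_{j+1}=(a+(m-k)z_j)/\ell$, so they converge to
$$z=\frac a{n-2m+k}.$$
Thus $K_n$ contains the array equal to $\tilde g$ on $A$ and to $z$ elsewhere. Its average over all permutations has every entry equal to $(2\ell/n)z$. Since $2\ell/n\ge1$, every array with entries $\pm z$ lies in $K_n$. Consequently
$$N_n(y)\ge\frac1n\sum|z^Ty_i|\ge(c-o(1))\|z\|.$$
Letting $n\to\infty$, we obtain
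$$c\big[2\sigma\varphi(b_p)-\nu\{2\bar\Phi(b_p)\}^{1/2}\big]\le p\sigma\{1-2\varepsilon+2\bar\Phi(b_p)\}.$$
Division by $2p\sigma=2c\sigma b_p$ gives (A.4).

By equivariance, $\hat\mu_n-\bar X$ is a function of $X-\bar X$, and so it is independent of $\bar X$. Factoring characteristic functions in (iii) shows that $\xi=1/e-1$ is non-negative and that $\sqrt n(\hat\mu_n-\bar X)\xrightarrow{d}\sqrt\xi\,Z$.

(a) Here $\xi=0$, so (A.1) holds for every $\omega$. Let $\omega\to0$ in (A.4), and let $\varepsilon$ increase to $\min(\varepsilon^*,1/2)$. The case $\varepsilon^*\le1/4$ is trivial, because $\gamma(b_p)<1/4$.

(b) Take $\omega=\gamma(b_p)\{2\bar\Phi(b_p)\}^{-1/2}/80$. This is at most $1/80$, since $\gamma(b_p)\le\bar\Phi(b_p)$. Now (A.4) fails for $\varepsilon$ near $1/2$, so (A.1) must fail. Hence $\xi>0$ and
$$2^{p/2}\exp\Big(-\frac{\omega^2}{4\xi}\Big)\ge P(\sqrt\xi\|Z\|>\omega)\ge\frac{P(\|Z\|<\omega)}{10}\ge\frac1{10}\Big(\frac\omega{2\sqrt p}\Big)^p.$$
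Since $\omega^2$ is of exact order $p^{-5}\exp(-\pi p^2/4)$, this gives $\omega^2/\xi=O(p^3)$. Finally, $1-e=\xi/(1+\xi)$. $\square$

**Proof of Theorem 2.2.** Lemma A.1 applies for every $\omega$, so by a diagonal argument we may take $\nu=0$. The set $K_n$ is now invariant under orthogonal maps applied to the entries separately. Since $g$ maximizes $\langle\cdot,y\rangle$ over $K_n$, we have $\langle g,y\rangle=n^{-1}\sum\|g_i\|\|y_i\|$. In the limit, $E(Z^T\Lambda Z)=E(\|\Lambda Z\|\|Z\|)$, which forces $\Lambda=\sigma I_p$ with $\sigma>0$.

Let $0<\varepsilon<\min(\varepsilon^*,1/2)$, and let $S$ index the $\lfloor\varepsilon n\rfloor$ longest $y_i$. Turn all the $g_i$ into a common direction, apply Lemma A.2, and then turn the $i$th entry into the direction of $y_i$. The resulting array lies in $K_n$, so its inner product with $y$ is at most $N_n(y)$. Put $H_1=\int_{1-\varepsilon}^1h_G$ and $H_0=\int_0^{1-\varepsilon}h_G$. In the limit,
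$$\int_{1-\varepsilon}^1h_G^2+\frac{H_1H_0}{1-\varepsilon}\le p=\int_0^1h_G^2 .$$
Since $\operatorname{Var}\|Z\|\le1$, we have $\int_0^{1-\varepsilon}h_G^2\le H_0^2/(1-\varepsilon)+1$. Hence $H_1-H_0\le1/H_0=O(p^{-1/2})$. As a function of $\varepsilon\le1/2$, the difference $H_1-H_0$ vanishes at $\varepsilon^*(h_G)$. Its derivative is $2h_G(1-\varepsilon)\ge2h_G(1/2)$, and $h_G(1/2)\sim\sqrt p$. This proves the first assertion.

As $p\to\infty$, $\|Z\|-\sqrt p$ tends in law to $N(0,1/2)$, with bounded second moments. By (1.3),
$$2\int_{1/2}^{1-\varepsilon^*(h_G)}h_G=E\big|\|Z\|-h_G(1/2)\big|\to\pi^{-1/2}.$$
Since $h_G\sim\sqrt p$ uniformly on $[1/2,3/4]$, the second assertion follows. $\square$

**Proof of Proposition 3.1.** Put $D_n^1(r)=\sup_MD_n^0(Mr)$ and $\delta=1-2m/n$. A move does not increase $|\cdot|_1$, so $D_n^1$ is a finite seminorm. Both $D_n^0$ and $D_n^1$ are invariant under permutations, sign changes and a common orthogonal map of all entries. This gives (i), (ii) and the equivariance.

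Let $o$ have at most $m$ non-zero entries. Choose a set $E$ of $\ell$ indices on which $o$ vanishes. The move that uses $E$, and changes the signs on $E$ only, sends $o-\mu$ to $o$ for every $\mu$. Hence
$$D_n^1(o-\mu)\ge\max\{D_n^0(o),D_n^1(o)\}.$$
Also $|o-\mu|_1\ge|o|_1+\delta\|\mu\|$. Therefore $N_n(o-\mu)\ge N_n(o)+\eta\delta\|\mu\|$. If $\mu$ minimizes $N_n(X+o-\mu)$, then
$$N_n(o-\mu)\le N_n(X+o)+N_n(X)\le N_n(o)+2N_n(X).$$
Thus $\|\mu\|\le2N_n(X)/(\eta\delta)$ whatever $o$ is. This proves the bound on the breakdown point.

Now let $X$ be a standard gaussian sample and $r=X-\mu$. The following statements hold uniformly in $\|\mu\|\le n^{-1/4}$. The array $r$ is $o_p(1)$-close to $Z$. Put $g_i=a_n(R_i)r_i/\|r_i\|$, breaking ties arbitrarily and using any direction if $r_i=0$. The quantity $|g-\psi(r)|$ is the Wasserstein distance between the empirical laws of the scores and of the numbers $\|\psi(r_i)\|$. Both laws converge to that of $\|Y\|$, so this distance is $o_p(1)$. Hence $g$ is $o_p(1)$-close to $Y$, and
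$$D_n(r)/n=\langle g,r\rangle=E(Y^TZ)+o_p(1).$$

With probability tending to 1 we therefore have $g\in\mathcal G_n$, so that $\mathcal G_n$ is non-empty and (3.1) is an equality. By (3.3), the second term in (3.2) is at most $\lambda+\eta\sqrt p+o_p(1)$. So, with probability tending to 1,
$$N_n(X-\mu)=D_n(X-\mu)/n\quad\text{for all }\|\mu\|\le n^{-1/4}.$$
The right side is strictly convex in $\mu$, because $a_n(1)>0$ and the sample is almost surely not collinear. Its minimizer is $O_p(n^{-1/2})$ by the asymptotic normality quoted in Section 1. By convexity, this point is then also the unique global minimizer of $N_n(X-\mu)$. $\square$

**Notation for compositions of moves.** Fix $M\in\mathcal M$, made of moves with sets $E_1,\ldots,E_T$ in this order. Let $x_t(r)$ be the mean computed at step $t$. It is linear in $r$. Put
$$A_t=\{1,\ldots,n\}\setminus(E_t\cup\cdots\cup E_T),\qquad\alpha_t=|A_t|/n,\qquad k_t=\alpha_t+\delta,$$
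where again $\delta=1-2m/n$. Note that $\alpha_1\le\cdots\le\alpha_T<1/2$.

The $j$th entry of $Mr$ is a sum of terms $\pm x_t(r)$ over those $t$ with $j\in A_t$, together with $\pm r_j$ if $j\in A_1$. Thus
$$\langle g,Mr\rangle\le\frac1n\sum_{j\in A_1}\|g_j\|\|r_j\|+\sum_tI_t\|x_t(r)\|,\qquad I_t=\sup_{\|v\|=1}\frac1n\sum_{j\in A_t}|v^Tg_j|.\tag{A.5}$$
We have $I_t\le bk_t$ for all $t$, provided that
$$\sup_{\|v\|=1}\frac1n\sum_i(|v^Tg_i|-b)_+\le b\delta.\tag{A.6}$$

For an array $w$ of real numbers, run the same steps without any sign changes. Let $w^t$ be the array after step $t$, and $f_t(w)$ the mean computed at that step. Each $f_t(\cdot)$ is a positive linear functional, and we write $f_t$ for $f_t(1,\ldots,1)$. By induction on $t$,
$$|v^Tx_t(r)|\le f_t\big((|v^Tr_i|)_i\big),\qquad\|x_t(r)\|\le f_t\big((\|r_i\|)_i\big).\tag{A.7}$$
Step $t$ lowers the sum of the entries by $n\delta f_t(w)$, and the final sum is $\sum_{A_1}w_i+n\sum_t\alpha_tf_t(w)$. Hence
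$$\sum_tk_tf_t(w)=\frac1n\sum_{i\notin A_1}w_i,\qquad\text{and in particular}\qquad\sum_tk_tf_t\le1.\tag{A.8}$$

The next lemma shows that the steps with small $k_t$ depend on $w$ almost only through its mean, however the sets $E_t$ are chosen.

**Lemma A.3** *If $\sum w_i=0$, $\max|w_i|\le1$ and $0<\tau\le1$, then*
$$\sum_{t:\,k_t\le\tau}k_t|f_t(w)|\le4\tau^{1/3}.$$

**Proof.** Adjoin $n-2m$ extra indices, which have initial value 0 and belong to no $E_t$. This does not alter $f_t(\cdot)$. The complement $S_t$ of $E_t$ now has $\ell$ elements, so every step preserves the sum over all $2\ell$ indices.

Put $y_t=\sum_{s\le t}f_s(w)$ and $u_i^t=y_t-w_i^t$. Let $L_t=\sum_{s\le t}f_s$ and $\bar u_i^t$ be the corresponding quantities for the array with ones at the $n$ original indices. Step $t$ leaves $u_i$ and $\bar u_i$ unchanged on $S_t$, and sets them equal to $y_t$ and $L_t$ on $E_t$. Put $V_t=n^{-1}\sum_{i=1}^{2\ell}(w_i^t)^2$. Since sums are preserved,
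$$\frac1\ell\sum_{S_t}u_i^{t-1}=y_t,\qquad\frac1\ell\sum_{S_t}(u_i^{t-1})^2=y_t^2+\frac n\ell V_t,\qquad\frac1\ell\sum_{S_t}\bar u_i^{t-1}=L_t-\frac n\ell.\tag{A.9}$$
The sequence $V_t$ is non-increasing, because
$$nV_t=\sum_{S_t}(u_i^{t-1}-y_t)^2\le\sum_{S_t}(u_i^{t-1}-y_{t-1})^2\le nV_{t-1}.$$

Fix $s\ge1$. We claim that $(u_i^t)^2+V_s\bar u_i^t\le1$ for all $i$ and all $t\le s$. This is clear for $t=0$, since $\bar u_i^0\le0$. If it holds at time $t-1$, average it over $S_t$ and use (A.9) and $V_t\ge V_s$. This gives $y_t^2+V_sL_t\le1$, which is the claim on $E_t$, and nothing changes on $S_t$. Taking $t=s$, we conclude that
$$V_s\le1/L_s.$$

Let $s$ be the first time with $L_s\ge\tau^{-2/3}$, or $s=T$ if there is none. Since $f_t\le n/\ell\le2$, we have $L_s\le3\tau^{-2/3}$. As $|f_t(w)|\le f_t$, the terms with $t\le s$ contribute at most $\tau L_s\le3\tau^{1/3}$. If $s<T$, apply (A.8) to the remaining steps and the array $(|w_i^s|)_{i\le n}$. This gives
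$$\sum_{t>s}k_t|f_t(w)|\le\frac1n\sum_{i\le n}|w_i^s|\le V_s^{1/2}\le\tau^{1/3}.\qquad\square$$

**Proof of Theorem 3.2.** All constants implied by $O(\cdot)$ are absolute. Put
$$\theta=\exp(-2\sqrt p),\quad\rho=2\sqrt p,\quad q_1=p^{2/5},\quad q_2=p^{4/5},\quad\tau_j=\exp(-q_j^2/2).$$
Let $g\in\mathcal G_n$, and let $r$ be $\zeta$-close to $Z$. If $p$ is large and $\zeta$ is small enough, then both $z=g$ and $z=r$ satisfy, for all unit vectors $v$ and $j=1,2$,
$$\begin{aligned}&\frac1n\sum|v^Tz_i|\le c+\theta,&&\frac1n\sum(|v^Tz_i|-q_j)_+\le\tau_j,\\&\frac1n\sum(\|z_i\|^2-4p)_+\le\theta,&&\frac1n\sum(\|z_i\|^2-p)_+\le\sqrt{2p}.\end{aligned}\tag{A.10}$$
Indeed, the corresponding expectations for $Z$ satisfy these inequalities strictly, the third being exponentially small in $p$. The expectations for $Y$ are no larger.

Condition (A.6) also holds. In case (a) this is so for small $\zeta$, because $2b\gamma(b)<b(1-2\varepsilon)\le b\delta$. In case (b) the left side of (A.6) is zero. Together with (A.10), this gives
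$$I_t\le bk_t\ \text{ for all }t,\qquad I_t\le q_j\alpha_t+\tau_j\le(q_j+1)k_t\ \text{ if }k_t>\tau_j.\tag{A.11}$$
In both cases $B\ge\rho$, so $E(Y^TZ)\ge p-E(\|Z\|^2-4p)_+>p-\theta$. It therefore suffices to prove that $\langle g,Mr\rangle\le p-\theta$.

*Truncation.* Let $r_i'$ be the projection of $r_i$ onto the ball of radius $\rho$, and put $x_t'=x_t(r')$. By (A.10), $|r-r'|_1\le\theta$. Hence (A.7), (A.8) and (A.11) give
$$\sum_tI_t\|x_t(r-r')\|\le b\theta.$$

*Nets.* Let $\mathcal V$ be a finite set of unit vectors such that $\|x\|\le\kappa\max_{v\in\mathcal V}|v^Tx|$ for all $x$. Let $w^{(v)}$ be the array $(|v^Tr_i'|)_i$ with its mean subtracted. Its entries are bounded by $\rho$. By (A.7) and (A.10),
$$\|x_t'\|\le\kappa(c+\theta)f_t+\kappa\sum_{v\in\mathcal V}|f_t(w^{(v)})|.$$
Lemma A.3 now gives
$$\sum_{t:\,k_t\le\tau}k_t\big(\|x_t'\|-\kappa(c+\theta)f_t\big)_+\le4\kappa\rho|\mathcal V|\tau^{1/3}.\tag{A.12}$$
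Recall that, for $0<\xi<1$, the unit sphere of $\mathbb R^k$ has a $\xi$-net with at most $(3/\xi)^k$ points, and that such a net has $\kappa=1/(1-\xi)$. We divide the steps into three groups.

*Steps with $k_t>\tau_1$.* By (A.7) and (A.11),
$$I_t\|x_t'\|\le(q_1+1)\rho\,k_tf_t=O(p^{9/10})\,k_tf_t.$$

*Steps with $\tau_2<k_t\le\tau_1$.* Divide the coordinates into $\lceil p^{1/3}\rceil$ blocks of size at most $\lceil p^{2/3}\rceil$. Let $\mathcal V$ be the union of $1/2$-nets of the unit spheres of the blocks. Then $\kappa=O(p^{1/6})$ and $\log|\mathcal V|=O(p^{2/3})$. With $\tau=\tau_1$, the right side of (A.12) is $\exp(O(p^{2/3})-p^{4/5}/6)\le\theta/b$. Apart from a total error of at most $\theta$, these steps thus satisfy
$$I_t\|x_t'\|\le(q_2+1)\kappa(c+\theta)\,k_tf_t=O(p^{29/30})\,k_tf_t.$$

*Steps with $k_t\le\tau_2$.* Let $\mathcal V$ be a $\theta$-net of the whole sphere, so that $\kappa=1/(1-\theta)$ and $\log|\mathcal V|=O(p^{3/2})$. With $\tau=\tau_2$, the right side of (A.12) is $\exp(O(p^{3/2})-p^{8/5}/6)\le\theta/b$. Apart from a total error of at most $\theta$, these steps thus satisfy
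$$I_t\|x_t'\|\le\frac{b(c+\theta)}{1-\theta}\,k_tf_t=\{p-cp^2\theta+O(p\theta)\}\,k_tf_t.$$

We now insert these bounds in (A.5), using $\sum k_tf_t\le1$ and $2\|g_j\|\|r_j\|\le\|g_j\|^2+\|r_j\|^2$.

If $\alpha_1>\tau_2$, the third group is empty. By (A.10), the first term of (A.5) is at most $p/2+\sqrt{2p}$. Hence
$$\langle g,Mr\rangle\le p/2+O(p^{29/30}).$$
If $\alpha_1\le\tau_2$, the first term is at most $4p\tau_2+\theta$. For large $p$ the third group has the largest coefficient of $k_tf_t$, so
$$\langle g,Mr\rangle\le p-cp^2\theta+O(p\theta).$$
For large $p$ both bounds are below $p-\theta$. This proves (3.3).

It remains to bound the efficiency in (b). By (1.3), $p(1-e(h))$ is the squared $L_2$-distance from $h_G$ to the line spanned by $h$. It is therefore at most $E(\|Z\|-b)_+^2$. The inequality $P(\|Z\|>\sqrt p+u)\le\exp(-u^2/2)$ bounds this expectation by $2\exp(-(b-\sqrt p)^2/2)$. $\square$

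**Proof of Corollary 3.3.** By Theorems 2.1(a) and 3.2(a),
$$\gamma(b_p)\le1/2-\beta_p\le\gamma\big(b_p-p^2\exp(-2\sqrt p)\big).$$
From (2.1), $\gamma(u)\sim\varphi(u)/u^3$ and $-\gamma'(u)/\gamma(u)\sim u$ as $u\to\infty$. The ratio of the two bounds is therefore $1+O(p^3\exp(-2\sqrt p))$. Also $\varphi(b_p)/b_p^3=2\pi^{-2}p^{-3}\exp(-\pi p^2/4)$. The assertion about $e_p$ follows from Theorems 2.1(b) and 3.2(b). $\square$

**Proof of Proposition 4.1.** As in the proof of Theorem 3.2(a), condition (A.6) holds for small $\zeta$. Choose a unit vector $v$ with $v^Tx_1(r)=\|x_1(r)\|$. Put $w_i=|v^Tr_i|$ on $E_1$ and $w_i=\|r_i\|$ elsewhere. Then $\|x_1(r)\|\le f_1(w)$, and after the first move the $i$th entry has length at most $w_i^1$. By induction, $\|x_t(r)\|\le f_t(w)$ for all $t$. From (A.5) and (A.8),
$$\langle g,Mr\rangle\le\frac1n\sum_{i\in A_1}\|g_i\|w_i+\frac bn\sum_{i\notin A_1}w_i .$$
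By the Cauchy–Schwarz inequality, the square of the right side is at most
$$\Big\{b^2+\frac1n\sum_{i\in A_1}(\|g_i\|^2-b^2)_+\Big\}\Big\{\frac1n\sum_i(v^Tr_i)^2+\frac1n\sum_{i\notin E_1}\big(\|r_i\|^2-(v^Tr_i)^2\big)\Big\}.$$

Each of the two restricted sums has the form $n^{-1}\sum_{i\in A}F(z_i)$, where $F\ge0$, $|A|\le\varepsilon n$ and $z$ is $\zeta$-close to $Z$. Let $Q$ be the quantile function of $F(Z)$, and put $q=Q(1-\varepsilon)$. Then
$$\frac1n\sum_{i\in A}F(z_i)\le\varepsilon q+\frac1n\sum_i(F(z_i)-q)_+=\int_{1-\varepsilon}^1Q+O(\zeta).$$
Also $n^{-1}\sum(v^Tr_i)^2=1+O(\zeta)$. These bounds are uniform in $v$, $M$ and $n$. By (4.1), condition (3.3) holds for small $\zeta$ with some $\lambda<p=E(Y^TZ)$. $\square$
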